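# Reaching Feasibility in Bounded Systems with Few Quadratic Constraints: Randomized Polynomial Time under Linear Independence, PLS-Complete under the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Semi-penalty methods start on one side of the equality constraints, and are proved to reach them under a constraint qualification imposed at infeasible points. We determine the computational strength of this assumption for rational constraints of degree at most two. The qualification is imposed, with modulus $\sigma$, near a bounded homotopy set that contains the starting point and the feasible set. Suppose that the working-set gradients are linearly independent there and that at most $k$ working constraints are nonlinear. Then a randomized algorithm finds an $\varepsilon$-feasible point in expected time $L^{O(k)}$, where the input length $L$ includes $\log(1/\varepsilon)$, $\log(1/\sigma)$ and the logarithm of the bound. The numbers of variables and of linear inequalities are unrestricted. If linear independence is weakened to the Mangasarian–Fromovitz condition, the same promise problem is PLS-complete, already with one nonlinear constraint. It is also PLS-complete under linear independence when $k$ is unrestricted.

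**Keywords** Operations research, general constraints, semi-penalty method, working set, constraint qualification, polynomial time, PLS-completeness

## 0 Introduction

This paper concerns the nonlinear program

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in I_1;\qquad g_j(x)=0,\ j\in I_2,
$$

where $x\in R^n$ and $I_2\ne\emptyset$. Let $X$ be its feasible set, and put

$$
X^+=\{x:\ g_j(x)\le0,\ j\in I_1\cup I_2\},\qquad I(x)=I_2\cup\{j\in I_1:\ g_j(x)=0\}.
$$

In 1976, Mayne and Polak [1] made feasible direction methods applicable to (P) by minimizing the semi-penalty function $f-c\sum_{j\in I_2}g_j$ over $X^+$. The device was later used in feasible SQP [2] and in interior-point methods [3]. Jian, Wei, Zeng and Pan [4] combined it with a norm-relaxed subproblem and a working set. Their convergence theory rests on the hypothesis

$$
\text{(A2)}\qquad \{\nabla g_j(x):\ j\in I(x)\}\ \text{ is linearly independent for every } x\in X^+ .
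$$

Since (A2) constrains infeasible points, it is much more than a local regularity condition. Together with boundedness, it forces $X\neq\emptyset$ and lets a descent method reach $X$. Convergence can also be obtained from conditions that exclude only sign-constrained dependences, such as the extended Mangasarian–Fromovitz constraint qualification (MFCQ); see [3, 5]. From the viewpoint of convergence, the choice between these assumptions looks technical. We ask whether they make $X$ reachable *efficiently*, that is, in time polynomial in the size of the data and in the logarithms of the accuracy and the condition number.

Without a qualification the problem is NP-hard, because linear inequalities and the single equation $\sum x_i(1-x_i)=0$ express 0–1 programming. Barvinok [6], Grigoriev and Pasechnik [7] and Bienstock [8] gave polynomial algorithms for a fixed number of quadratic constraints, but every linear inequality counts towards that number. For ball constraints, Bienstock and Michalka [9] allow many linear inequalities, provided that only polynomially many faces meet the balls.

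On the negative side, Fearnley et al. [11] proved that finding a KKT point of a quadratic program is complete for CLS, a subclass of the local search class PLS [10]. Hollender and Zampetakis [12] proved PLS-completeness for unconstrained stationary points of functions given by Turing machines. Bach et al. [13] obtained exponential lower bounds for the active-set method. These results concern the search for stationary points, whereas a qualification on $X^+$ promises that no stationary point obstructs the way to $X$.

In this paper we answer the question for rational constraints of degree at most two, under the boundedness assumption and the quantitative qualifications of Section 1. The main results are the following:

- Under linear independence, an $\varepsilon$-feasible point can be found in expected polynomial time if the number of nonlinear constraints in each working set is bounded. There may be any number of linear inequalities, and exponentially many faces (Theorem 2.2).
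- Without any assumption, the same algorithm returns such a point or a point at which one of the hypotheses fails (Theorem 2.1).
- Under MFCQ the problem is PLS-complete with one nonlinear constraint, even if MFCQ holds on all of $X^+$ (Theorem 3.1).
- Under linear independence the problem is PLS-complete if the number of quadratic equations is unrestricted (Theorem 3.1).

Some tools are borrowed. Listing critical points through the multipliers follows [6, 7], and slicing by hyperplanes comes from roadmap algorithms [14]. Passing a state between copies of a circuit is a standard device in PLS reductions [15]. The new ingredients are a slicing recursion that never branches and needs only polynomial precision, and an explicit quadratic program that simulates local search and has no KKT point in a whole range of objective values.

## 1 Description of algorithm

Throughout, the $g_j$ are rational polynomials of degree at most two, $x^0\in X^+$ is rational, $R\ge\max\{2,\|x^0\|_\infty\}$ is an integer, and $k\geq1$. A point is *$\varepsilon$-feasible* if it violates no constraint by more than $\varepsilon$. We write $L$ for the binary length of the input, tolerances included, and

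$$\operatorname{sv}(A)=\min\{\|A^{\mathrm T}\lambda\|:\ \|\lambda\|=1\}.$$

Put $N=n+1$. For $w=(x,s)\in R^N$ define

$$
G_j(w)=g_j(x),\ j\in I_1;\qquad G_j(w)=g_j(x)-s\,g_j(x^0),\ j\in I_2 .
$$

The *homotopy set* is

$$H=\{w:\ G_j(w)\le0,\ j\in I_1;\ \ G_j(w)=0,\ j\in I_2;\ \ 0\le s\le1\}.$$

Its projection to $x$-space lies in $X^+$ and contains $x^0$ and $X$. For $0<\theta\le1$, define an enlargement of $H$ and a working set by

$$
H(\theta)=\{w:\ \|w\|_\infty\le R+2;\ \ G_j\le\theta,\ j\in I_1;\ \ |G_j|\le\theta,\ j\in I_2;\ \ -\theta\le s\le1+\theta\},
$$

$$
I(x,\theta)=I_2\cup\{j\in I_1:\ g_j(x)\ge-\theta\}.
$$

The following assumptions refer to a given rational $\sigma\in(0,1]$.

**Assumption B** $\|x\|_\infty\le R$ for all $(x,s)\in H(\sigma)$.

**Assumption LI** For all $(x,s)\in H(\sigma)$ and all $\lambda$,

$$
\Big\|\sum_{j\in I(x,\sigma)}\lambda_j\nabla g_j(x)\Big\|\ge\sigma\|\lambda\|. \tag{1.1}
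$$

**Assumption MF** Inequality (1.1) holds on $H(\sigma)$ for all $\lambda$ with $\lambda_j\ge0$, $j\in I_1$.

**Lemma 1.1** Suppose that $\|x\|_\infty<R$ on $H$. If (A2) holds at the points of $H$, then B and LI hold for all small $\sigma$. If MFCQ holds there for the index set $I(x)$, then B and MF hold for all small $\sigma$.

**Proof** Otherwise take violating points for a sequence $\sigma\to0$. Along a subsequence they converge to some $(x,s)\in H$, and their working sets are constant and contained in $I(x)$. If B is violated, then $\|x\|_\infty\ge R$. If (1.1) is violated, a limit of unit multipliers gives a forbidden dependence at $x$. ∎

**Remark 1** Restricting the qualification to $H$ is a real gain, because (A2) never holds on a compact $X^+$. Indeed, the Fritz John conditions at a minimizer of $\sum_{j\in I_2}g_j$ over $X^+$ contradict it.

We use four classical facts.

**(F1)** [16] The zero set in $R^N$ of a polynomial of degree at most $D$, $D\ge1$, has at most $(2D)^N$ connected components.

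**(F2)** [17, Ch. 14] Let $\Gamma\subseteq R^N$ be defined by an existential formula with $O(N)$ variables and $O(N)$ real polynomials of degree $O(N)$. Then $\Gamma$ has a quantifier-free description whose number of polynomials and degrees are at most $2^{N^{O(1)}}$. Hence its boundary lies in the zero set of a nonzero polynomial of degree $2^{N^{O(1)}}$.

**(F3)** [17, Ch. 13] Let a finite set be defined by $t$ polynomial sign conditions of degree at most $D$ in $v$ variables, with $b$-bit integer coefficients. Its points, and the values there of a rational function of the same size, can be computed to accuracy $2^{-b}$ in $(tD)^{O(v)}b^{O(1)}$ bit operations.

**(F4)** [18, 19] For rational linear systems of length at most $b$, there is a computable $C=2^{b^{O(1)}}$ with the following property. If a point has residual $e<1/C$, then the system has a solution within distance $Ce$ of that point.

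Call $F:R^N\to R^p$, $p\le N$, *$k$-quadratic* if its components are rational polynomials of degree at most two and at most $k$ of them are nonlinear. A zero $w$ of $F$ is *regular* if $F'(w)$ has rank $p$. Put

$$
\operatorname{Crit}(F,u)=\{w:\ w\text{ is a regular zero of }F,\ \ u\in\operatorname{range}F'(w)^{\mathrm T}\}.
$$

In the next lemma it is essential that $\gamma$ does not depend on the coefficients of $F$.

**Lemma 1.2** Given $N$, $r\ge1$ and $\rho,\delta\in(0,1]$, one can compute a power of two $T$, with $\log T$ polynomial in $N$, $\log(r/\rho)$ and $\log(1/\delta)$, such that the following holds. Divide $[-1,1]^N$ into $T^N$ equal cubes, let $u$ be the centre of a uniformly chosen one, and put $\gamma=1/T$. Then, for each $k$-quadratic $F$, with probability at least $1-\delta$:

(i) $\operatorname{Crit}(F,u)$ is finite and can be listed to accuracy $\eta$ in time $b^{O(k)}$, where $b$ is the length of $(F,u,\eta)$;

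(ii) every regular zero $w$ with $\|w\|\le r$ and $\operatorname{dist}(u,\operatorname{range}F'(w)^{\mathrm T})\le\gamma$ lies within $\rho$ of $\operatorname{Crit}(F,u)$.

**Proof** The pairs $(w,\lambda)$ with $w$ a regular zero and $\lambda\in R^p$ form a manifold of dimension $N$. Let $\Gamma_0$ be the set of critical values of $\Theta(w,\lambda)=F'(w)^{\mathrm T}\lambda$ on this manifold. By Sard's theorem $\Gamma_0$ has empty interior, so it is contained in its boundary.

Cover the ball of radius $r$ by at most $(3Nr/\rho)^N$ boxes $C$ of diameter at most $\rho$. Let $\Gamma_C$ be the set of values $\Theta(w,\lambda)$ with $w\in C$. By (F2), the boundaries of $\Gamma_0$ and of all the $\Gamma_C$ lie in the zero set $Y$ of one nonzero polynomial. Its degree is at most a number $D$ that does not depend on $F$, and $\log D$ is polynomial in $N$ and $\log(r/\rho)$.

We count the closed cubes that meet $Y$. For each of them, take a face of least dimension that meets $Y$. At most $D(T+1)^{N-1}$ grid vertices lie in $Y$. If the face is not a vertex, its relative interior contains a whole component of the intersection of $Y$ with its affine hull. There are at most $(2^N-1)(T+1)^{N-1}$ such hulls, and a face belongs to at most $2^N$ cubes. By (F1), at most $(16D)^NT^{N-1}$ cubes meet $Y$.

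Take $T\ge(16D)^N/\delta$. With probability at least $1-\delta$, the chosen cube misses $Y$. Assume that it does.

The cube then lies inside or outside each $\Gamma_C$. If $w\in C$ is as in (ii), the cube meets $\Gamma_C$, so $u\in\Gamma_C$. Thus $C$ contains a point of $\operatorname{Crit}(F,u)$, which proves (ii).

Since $u\notin\Gamma_0$, the semialgebraic set $\Theta^{-1}(u)$ is discrete, hence finite. It remains to list it. If the linear components of $F$ have dependent gradients, it is empty. Otherwise write their common zeros as $w=\bar w+Uy$ with $y\in R^d$ and $U$ injective. The other components become $q_i(y)=\frac12y^{\mathrm T}Q_iy+b_i^{\mathrm T}y+c_i$. With $Q_\lambda=\sum\lambda_iQ_i$, the critical points are given by

$$
q(y)=0,\qquad Q_\lambda y+\sum\lambda_ib_i=U^{\mathrm T}u,\qquad \det\big(q'(y)q'(y)^{\mathrm T}\big)\ne0. \tag{1.2}
$$

At a solution, a nonzero vector in $\ker Q_\lambda\cap\ker q'(y)$ would make the derivative of $\Theta$ singular. Hence $\operatorname{rank}Q_\lambda\ge d-k$, and the symmetric matrix $Q_\lambda$ has a nonsingular principal submatrix whose index set $S$ omits at most $k$ indices.

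There are $N^{O(k)}$ such sets $S$. For each, require that this submatrix be nonsingular, and use Cramer's rule to express $y_S$ through $\lambda$ and the remaining coordinates of $y$. Then (1.2) becomes a system of $O(N)$ sign conditions of degree $O(kN)$ in at most $2k$ unknowns, with finitely many solutions. Its coefficients are obtained by interpolation, and (F3) gives (i). ∎

The main subroutine starts from a zero of $F$ in a region $\{\varphi\le0\}$ and looks for a zero near the boundary of the region. Its input consists of $F$, $\varphi$, a rational point $w^0$, a signed coordinate vector $u_0$, and rationals $r,\Lambda\ge1$ and $\rho,\sigma_0\in(0,1]$. They must satisfy:

**(C1)** $F$ is $k$-quadratic, $F'$ is $\Lambda$-Lipschitz, $F(w^0)=0$ and $\varphi(w^0)\le0$.

**(C2)** $\varphi$ is 1-Lipschitz and can be evaluated exactly in polynomial time at rational points, and $\varphi(w)\le4\rho$ implies $\|w\|\le r$.

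**(C3)** $\operatorname{sv}\begin{pmatrix}F'(w)\\u_0^{\mathrm T}\end{pmatrix}\ge\sigma_0$ whenever $F(w)=0$ and $\varphi(w)\le0$.

Take $\gamma$ from Lemma 1.2, with $\delta$ as chosen in Lemma 2.2. Define $\sigma_*$ and $\eta_j$, and choose $\eta>0$, so that

$$
\sigma_*=\sigma_0\Big(\frac{\gamma}{3N}\Big)^N,\qquad \eta_j=\eta\Big(\frac{3N}{\sigma_*}\Big)^j,\qquad \eta_N=\min\Big\{\rho,\ \frac{\sigma_*^2}{2N\Lambda}\Big\}. \tag{1.3}
$$

To *test* a system $\widetilde F$, draw a fresh $u$ and approximate each point of $\operatorname{Crit}(\widetilde F,u)$ within $\eta$ by a point $z\in(\eta/N)\mathbb Z^N$. There are three outcomes:

- If some $z$ has $|\varphi(z)|\le4\rho$, the procedure returns this $z$ at once.
- Otherwise, if some $z$ has $\varphi(z)<-4\rho$, the test is *positive* and $z$ is a *witness*.
- Otherwise the test is *negative*.

**Procedure CROSS**

*Step 0.* If $\varphi(w^0)\ge-4\rho$, return $w^0$. Otherwise set $F_0=F$, $z_0=w^0$ and $j=0$.

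*Step 1.* Write $F_j^c(w)=(F_j(w),\,u_j^{\mathrm T}w-c)$. Put $c^-=u_j^{\mathrm T}z_j$ and test $F_j^{c^-}$. If the test is negative, set $c_j=c^-$ and $z_{j+1}=z_j$, and go to Step 3.

*Step 2.* Put $c^+=N(r+1)+1$ and test $F_j^{c^+}$; by (C2) this test is negative. Bisect $[c^-,c^+]$, keeping a positive test at the lower end and a negative test at the upper end, until $c^+-c^-\le\eta$. Set $c_j=c^+$, and let $z_{j+1}$ be a witness for $c^-$.

*Step 3.* Set $F_{j+1}=F_j^{c_j}$, and let $u_{j+1}$ be the vector drawn in its negative test. Increase $j$ by one and go to Step 1.

We now specify how the procedure is applied to (P). Let $\hat x$ be the projection of $x$ onto $[-R-3,R+3]^n$, and let $\Delta_J(x)$ be the Gram determinant of $\{\nabla g_j(x):j\in J\}$. Choose $\Lambda\ge1$ of polynomial length that bounds, on $\|w\|_\infty\le R+3$, the norm of $G'$ and the Lipschitz constants of $G'$ and of every $\Delta_J$. For $J\supseteq I_2$ put

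$$
\varphi_J(w)=\frac1\Lambda\max\Big\{-s,\ \ \|w\|_\infty-R-1,\ \ \frac{\sigma^{2n}}2-\Delta_J(\hat x),\ \ g_j(\hat x)\ (j\in I_1\setminus J)\Big\}. \tag{1.4}
$$

**Algorithm**

*Step 0. (Initialization)* Given $k$ and $\sigma,\theta\in(0,1]$, set $\vartheta=\min\{\theta,\sigma^{2n}/4\}/(n+1)$, $\rho=\vartheta/(4\Lambda)$, $w=(x^0,1)$ and $J=I_2$.

*Step 1. (Stopping tests)* With $w=(x,s)$, stop if $s\le\vartheta$, or $\|x\|_\infty>R$, or $\Delta_J(x)<\sigma^{2n}$, or $J$ contains more than $k$ nonlinear constraints.

*Step 2. (Moving to a boundary)* Call CROSS with $F=G_J-G_J(w)$, $\varphi=\varphi_J$, $w^0=w$ and $u_0=(0,\dots,0,-1)$. Replace $w$ by the result.

*Step 3. (Enlarging the working set)* Add to $J$ every $j\in I_1$ with $g_j(x)\ge-\vartheta$, and go to Step 1.

**Remark 2** No index ever leaves $J$. This is where linear independence is used, and MFCQ would not permit it. Note also that CROSS follows no path: its output need not lie in the same component of $\{F=0\}$ as its input.

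## 2 Polynomial termination

**Lemma 2.1** Suppose that $\Phi'$ is $\Lambda$-Lipschitz, $\operatorname{sv}(\Phi'(w))\ge a>0$ and $\|\Phi(w)\|\le e\le a^2/(2\Lambda)$. Then $\Phi$ has a zero within $2e/a$ of $w$.

**Proof** Let $A=\Phi'(w)$, with pseudoinverse $A^+$. The map $d\mapsto-A^+(\Phi(w+d)-Ad)$ has values of norm at most $(e+\Lambda\|d\|^2/2)/a$. So it sends the ball of radius $2e/a$ into itself. A fixed point satisfies $\Phi(w+d)=0$. ∎

**Lemma 2.2** Suppose that (C1)–(C3) hold, and let $b$ be the length of the input. With probability at least $1-1/(2N)$, CROSS returns in time $b^{O(k)}$ a rational point $z$ with $|\varphi(z)|\le4\rho$. This point lies within $\rho$ of a zero $w$ of $F$ with $u_0^{\mathrm T}w\ge u_0^{\mathrm T}w^0$.

**Proof** Assume first that the conclusions of Lemma 1.2 hold in every test. Every zero of a tested system is a zero of $F$ with $u_0^{\mathrm T}w\ge u_0^{\mathrm T}w^0$. So any returned point has the stated properties, and it remains to prove termination.

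Suppose that level $j$ has been reached. We claim that

$$
\operatorname{sv}\begin{pmatrix}F_j'(w)\\u_j^{\mathrm T}\end{pmatrix}\ge\sigma_0\Big(\frac\gamma{3N}\Big)^j\quad\text{whenever }F_j(w)=0,\ \varphi(w)\le0. \tag{2.1}
$$

For $j=0$ this is (C3). Let $j\ge1$. Then $w$ is also a zero of $F_{j-1}$, and $F_j'(w)$ is the matrix in (2.1) for $j-1$. By induction, $\operatorname{sv}(F_j'(w))\ge a:=\sigma_0(\gamma/3N)^{j-1}$, so $w$ is a regular zero.

The test of $F_j$ with $u_j$ was negative. Hence $\varphi>3\rho$ on $\operatorname{Crit}(F_j,u_j)$, and $w$ is not within $\rho$ of this set. By Lemma 1.2(ii), the distance from $u_j$ to $\operatorname{range}F_j'(w)^{\mathrm T}$ exceeds $\gamma$. If $\|F_j'(w)^{\mathrm T}\lambda+tu_j\|=e$, it follows that

$$|t|\le e/\gamma,\qquad \|\lambda\|\le(e+Ne/\gamma)/a.$$

Thus $\|(\lambda,t)\|\le3Ne/(\gamma a)$, which proves (2.1).

Next we show that, at each level $j\le N$ that is reached,

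$$
\varphi(z_j)<-4\rho,\quad\text{and }F_j\text{ has a zero }w_j\text{ with }\|w_j-z_j\|\le\eta_j. \tag{2.2}
$$

This is clear for $j=0$. Suppose that it holds for some $j<N$ and that level $j+1$ is reached. If the test in Step 1 was negative, put $w=w_j$. Otherwise let $w$ be the critical point that the witness $z_{j+1}$ approximates. In both cases $\varphi(z_{j+1})<-4\rho$ and

$$
F_j(w)=0,\qquad \|w-z_{j+1}\|\le\eta_j,\qquad \varphi(w)\le0,\qquad |u_j^{\mathrm T}w-c_j|\le N\eta_j .
$$

By (2.1), (1.3) and Lemma 2.1, $F_{j+1}$ has a zero within $2N\eta_j/\sigma_*$ of $w$. That zero is within $\eta_{j+1}$ of $z_{j+1}$, which proves (2.2).

Since $\varphi(w_j)\le0$, the matrix in (2.1) at $w_j$ has $p+j+1$ independent rows in $R^N$. Hence level $N$ is never reached, and the procedure returns earlier.

The number of tests is therefore $O(N\log(Nr/\eta))$. By (1.3) and Lemma 1.2, it is polynomial in $N$ and in the logarithms of $r$, $\Lambda$, $1/\rho$, $1/\sigma_0$ and $1/\delta$. So we can choose $\delta$ of polynomial length, depending only on $N,r,\Lambda,\rho,\sigma_0$, such that $\delta$ times this number is at most $1/(2N)$. Each $u$ is drawn after its system has been fixed, so a union bound gives the stated probability.

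Finally, each $z_j$ is either $w^0$ or a grid point of norm at most $r$. All tested systems thus have polynomial length, and Lemma 1.2(i) gives the time bound. ∎

**Theorem 2.1** Let the constraints have degree at most two and let $x^0\in X^+$. In expected time $L^{O(k)}$ one can find a rational $(x,s)\in H(\theta)$ with at least one of the following properties:

(a) $s\le\theta$;

(b) $\|x\|_\infty>R$;

(c) $\|\sum_{j\in I(x,\theta)}\lambda_j\nabla g_j(x)\|<\sigma$ for some unit vector $\lambda$;

(d) $I(x,\theta)$ contains more than $k$ nonlinear constraints.

**Proof** Assume that all calls of CROSS succeed. We show by induction that, at Step 1 after $i$ calls,

$$
|G_j(w)|\le(i+1)\vartheta\ \ (j\in J),\quad g_j(x)\le0\ \ (j\notin J),\quad -\vartheta\le s\le1+i\vartheta,\quad \|w\|_\infty\le R+2, \tag{2.3}
$$

and that $i\le n$. This is clear for $i=0$.

Suppose that Step 1 does not stop. Then $|J|\le n$ and $\varphi_J(w)\le0$, so (C1) holds. Condition (C2) holds with $r=N(R+2)$. Wherever $\varphi_J\le0$, the rows of the matrix in (C3) have Gram determinant $\Delta_J(x)\ge\sigma^{2n}/2$, and the matrix has norm at most $\Lambda+1$. Thus (C3) holds with $\sigma_0=\frac12\sigma^n(\Lambda+1)^{-n}$.

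By Lemma 2.2, the call changes each $G_j$, $j\in J$, by at most $\Lambda\rho\le\vartheta$, and raises $s$ by at most $\rho$. Afterwards the maximum in (1.4) lies in $[-\vartheta,\vartheta]$. Together with Step 3, this gives (2.3) for $i+1$.

If Step 3 adds no index, then one of the first three terms in (1.4) is at least $-\vartheta$, and the next Step 1 stops. Hence $J$ grows between consecutive calls. Since $1\le|J|\le n$ at every call, there are at most $n$ calls.

At termination, (2.3) gives $w\in H(\theta)$ and $J\subseteq I(x,\theta)$. The four stopping tests then imply (a)–(d) respectively.

The grid used by CROSS is the same in all calls, so the length of $w$ does not accumulate. With probability at least $1/2$, all calls succeed within time $L^{O(k)}$. The inclusions $w\in H(\theta)$, $J\subseteq I(x,\theta)$ and the stopping tests can be checked exactly. We therefore abort a run that exceeds the time bound, and repeat until the check succeeds. ∎

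**Theorem 2.2** Suppose that Assumptions B and LI hold, and that $I(x,\sigma)$ contains at most $k$ nonlinear constraints for every $(x,s)\in H(\sigma)$. Then an $\varepsilon$-feasible point can be found in expected time $L^{O(k)}$. If $\varepsilon\le\sigma^2/(4n\Lambda)$, this point is within $2\sqrt n\,\varepsilon/\sigma$ of $X$.

**Proof** Apply Theorem 2.1 with

$$\theta=\min\Big\{\sigma,\ \frac{\varepsilon}{1+\max_j|g_j(x^0)|}\Big\}.$$

The assumptions exclude (b), (c) and (d). So $|s|\le\theta$, and $x$ is $\varepsilon$-feasible.

For the last assertion, apply Lemma 2.1 at $x$ to the equations $g_j=0$ for $j\in I_2$ and $g_j=\min\{g_j(x),0\}$ for $j\in I(x,\sigma)\setminus I_2$. The other constraints have $g_j(x)<-\sigma$ and remain satisfied. ∎

The unconditional form of Theorem 2.1 also says something about the objective.

**Corollary 2.1** Let $f$ be a rational quadratic, let $x^0\in X$ and let $0<\varepsilon<1$. Suppose that at most $k$ constraints are nonlinear and that the bounds $|x_i|\le R-1$ are among the constraints. In expected time $L^{O(k)}$ one can find an $\varepsilon$-feasible $x$ with $f(x)\le f(x^0)+\varepsilon$ such that

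$$
\Big\|\lambda_0\nabla f(x)+\sum_{j\in I(x,\varepsilon)}\lambda_j\nabla g_j(x)\Big\|<\varepsilon
$$

for some unit vector $(\lambda_0,\lambda)$, whose signs are unrestricted.

**Proof** Choose a rational $\underline f$ with $f\ge\underline f+1$ on $\|x\|_\infty\le R+2$, and add the equation $\underline f-f(x)=0$. Apply Theorem 2.1 with $k+1$, $\sigma=\varepsilon$ and $\theta=\varepsilon/(1+f(x^0)-\underline f)$. Outcomes (a), (b) and (d) are impossible, and (c) is the assertion. ∎

## 3 PLS-completeness

We now show that Theorem 2.2 needs both linear independence and the bound on $k$, unless all of PLS can be solved in randomized polynomial time.

The problem LOCALOPT is complete for PLS [10, 12]. An instance consists of Boolean circuits $S:\{0,1\}^\ell\to\{0,1\}^\ell$ and $V:\{0,1\}^\ell\to\{0,\dots,2^\ell-1\}$. A *solution* is a string $a$ with $V(S(a))\le V(a)$. We call a promise problem PLS-complete if it reduces to LOCALOPT, and LOCALOPT reduces to instances that satisfy the promise. All constants in this section are computable in polynomial time.

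Put $\tau=-4^{\ell+3}$ and $\Omega=-2\tau$. Indices $i\in\{0,1,2,3\}$ are read modulo 4. Define:

- $S_3=S$, and $S_i(a)=a$ for $i<3$;
- $B_i(a)=1$ if $i=3$ and $a$ is a solution, and $B_i(a)=0$ otherwise;
- $V_i(a)=\Omega$ if $B_i(a)=1$, and $V_i(a)=4V(a)+i+1$ otherwise.

Then

$$
B_i(a)=0\ \Longrightarrow\ V_{i+1}(S_i(a))\ge V_i(a)+1. \tag{3.1}
$$

Take a NOR circuit that computes $S_i$, $B_i$ and the bits of $V_i-1$. Give each wire a variable in $[0,1]$. For a gate with inputs $y',y''$ and output $y'''$, impose

$$
1-y'-y''\le y''',\qquad y'''\le1-y',\qquad y'''\le1-y''.
$$

Call the resulting polytope $P_i$. On it we have affine maps $\operatorname{in}(y)$, $\operatorname{out}(y)$, $\operatorname{stop}(y)$ and $\operatorname{val}(y)$, which read off the input, $S_i$, $B_i$ and $V_i$.

Let $y_i(a)$ be the true wire vector for a Boolean input $a$. For any $y\in P_i$, the deviation from $y_i(a)$ at a gate is at most the sum of the deviations at its inputs. Hence $\operatorname{in}(y)=a$ forces $y=y_i(a)$. Moreover, there is an integer $K\ge\ell+2$ such that $1\le\operatorname{val}\le K$ and

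$$
\|\operatorname{out}(y)-S_i(a)\|_1+|\operatorname{stop}(y)-B_i(a)|+|\operatorname{val}(y)-V_i(a)|\le K\|\operatorname{in}(y)-a\|_1 . \tag{3.2}
$$

*Register* $i$ is a vector $z_i=(h_i,h_iy_i)$ with $0\le h_i\le1$ and $y_i\in P_i$. It ranges over a pyramid, described by $0\le h_i\le1$ and the homogenized inequalities of $P_i$. Let $Z=\{z:Az\le b\}$ be the product of the four pyramids. There is a point $z^\circ$ that satisfies all these inequalities strictly: set the heights and inputs to $1/2$, and give each gate the midpoint of its allowed interval.

Put $d(\alpha,\alpha')=\sum_l[\alpha_l(1-\alpha'_l)+\alpha'_l(1-\alpha_l)]$. On the unit cube, $d$ is nonnegative, and it is affine and 1-Lipschitz for $\|\cdot\|_1$ in each argument. It equals $\|\alpha-\alpha'\|_1$ if one argument is Boolean. Define

$$
v_i=\operatorname{val}(y_i),\qquad m_i=d(\operatorname{out}(y_i),\operatorname{in}(y_{i+1}))+\operatorname{stop}(y_i),\qquad p(y)=\sum_l\operatorname{in}_l(y)\big(1-\operatorname{in}_l(y)\big).
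$$

With $M=80K^3$ and $M'=3M^2$, let

$$
E(z)=\sum_{i}\Big[-h_iv_i+h_ih_{i+1}\big(v_i+\tfrac12+Mm_i\big)+M'h_i^2\,p(y_i)\Big]+M(h_0h_2+h_1h_3).
$$

Each factor that is affine in $y_i$ is accompanied by a factor $h_i$. So $E$ is a quadratic polynomial in $z$. It is designed so that a full register makes the next one grow with the successor state, and is then emptied.

Let $z^0$ have $h_0=1$, $y_0=y_0(0)$ and the other registers zero. Then $-2^{\ell+2}\le E(z^0)\le-1$.

**Lemma 3.1** (i) Every KKT point of $\min_ZE$ with $E\le-1/2$ has $E=-\Omega$.

(ii) If $z\in Z$ and $E(z)\le\tau+2$, then $h_3>0$, and rounding $\operatorname{in}(y_3)$ gives a solution of LOCALOPT.

**Proof** With the other registers fixed, $E$ equals $h_i\psi_i(y_i)+M'h_i^2p(y_i)$ plus a constant, where

$$
\psi_i=-(1-h_{i+1})v_i+h_{i+1}\big(\tfrac12+Mm_i\big)+h_{i-1}\big(v_{i-1}+\tfrac12+Mm_{i-1}\big)+Mh_{i+2}.
$$

The function $\psi_i$ is affine in $y_i$. Its first term is at least $-K$, and the others are nonnegative. At a KKT point the following hold.

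**(K1)** If $h_i>0$, then $\psi_i(y_i)+2M'h_ip(y_i)\le0$, with equality if $h_i<1$.

**(K2)** If $h_i>0$, then $\psi_i+M'h_ip$ has no feasible descent direction at $y_i$ in $P_i$.

**(K3)** If $h_i=0$, then $\psi_i\ge0$ on $P_i$.

We also note that, if $a$ is Boolean and $e_l=|\operatorname{in}_l(y)-a_l|$, then the derivative of $p$ at $y$ in the direction $y_i(a)-y$ is $-\sum_le_l(1-2e_l)$.

Put $\kappa=1/(40K^2)$, so that $M\kappa=2K$. Call register $i$ *tall* if $h_i\ge\kappa$.

First, *a tall register has a Boolean input.* Let $a$ be a nearest Boolean vector to $\operatorname{in}(y_i)$, and let $e=\|\operatorname{in}(y_i)-a\|_1$. By (K1),

$$e\le2p(y_i)\le K/(M'\kappa)\le1/4.$$

In the direction $y_i(a)-y_i$, the derivative of $p$ is at most $-e/2$. By (3.2), that of $\psi_i$ is at most $2MKe$. Since $M'\kappa/2=3MK$, condition (K2) forces $e=0$.

Second, *there is a tall register $j$ with $h_{j+2}=h_{j+3}=0$.* From $-1/2\ge E\ge-K\sum h_i$ we find an $i$ with $h_i\ge1/(8K)\ge\kappa$. The register opposite to a tall one has $\psi\ge-K+M\kappa>0$, so it vanishes by (K1). Thus $h_{i+2}=0$. If $h_{i-1}=0$, take $j=i$.

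Suppose that $h_{i-1}>0$. Condition (K1) for register $i-1$ gives $Mm_{i-1}\le K/h_i\le8K^2$. Likewise $Mm_i\le8K^2$ if $h_{i+1}>0$. Therefore

$$
\psi_i(y_i)\le-1+10K^2(h_{i-1}+h_{i+1}).
$$

If neither neighbour of $i$ were tall, the right side would be negative. Since $p(y_i)=0$, (K1) would give $h_i=1$. Then $\psi_{i-1}\ge1/2$, which contradicts $h_{i-1}>0$. So one neighbour is tall, and the other one, being opposite to it, vanishes. The tall one must be $i-1$, and we take $j=i-1$.

Third, write $y_j=y_j(a)$ and $a'=S_j(a)$. Then

$$
\psi_{j+1}(y)=-\operatorname{val}(y)+h_j\big(V_j(a)+\tfrac12+MB_j(a)+M\|\operatorname{in}(y)-a'\|_1\big).
$$

Suppose that $B_j(a)=0$. By (3.1), $\psi_{j+1}(y_{j+1}(a'))\le-1/2$, so $h_{j+1}>0$ by (K3). By (K1),

$$e:=\|\operatorname{in}(y_{j+1})-a'\|_1\le K/(M\kappa)=1/2.$$

In the direction $y_{j+1}(a')-y_{j+1}$, the derivative of $p$ is nonpositive, and that of $\psi_{j+1}$ is at most $Ke-2Ke$. Hence $e=0$ by (K2), and $h_{j+1}=1$ by (K1). But then $\psi_j\ge1/2$, which contradicts $h_j>0$.

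So $B_j(a)=1$. Then $\psi_{j+1}>0$ and $h_{j+1}=0$. It follows that $\psi_j(y_j)=-\Omega$, $h_j=1$ and $E=-\Omega$. This proves (i).

For (ii), let $a_i$ be a rounding of $\operatorname{in}(y_i)$, at $\|\cdot\|_1$-distance $e\le K$. By (3.2) and $p(y_i)\ge e/2$,

$$
-h_iv_i+M'h_i^2p(y_i)\ge-h_iV_i(a_i)-e\big(Kh_i-\tfrac12M'h_i^2\big)\ge-h_iV_i(a_i)-\tfrac14 .
$$

Unless $h_3>0$ and $a_3$ is a solution, this gives $E\ge-2^{\ell+4}-1>\tau+2$. ∎

**Lemma 3.2** There is a $\beta\in(0,1)$ with the following property. Let $Az\le b+\beta\mathbf 1$, and let $J=\{j:A_jz\ge b_j-\beta\}$. Then:

(i) $\|A_J^{\mathrm T}\mu\|\ge\beta\|\mu\|$ for all $\mu\ge0$;

(ii) if $\tau-2\le E(z)\le-3/4$, then $\|\mu_0\nabla E(z)+A_J^{\mathrm T}\mu\|\ge\beta\|(\mu_0,\mu)\|$ for all $(\mu_0,\mu)\ge0$.

**Proof** All such points $z$ lie in a fixed box. Let $2\beta_0$ be the least slack of $z^\circ$, and take $\beta\le\beta_0$. Then $A_j(z-z^\circ)\ge\beta_0$ for $j\in J$. This gives $\|A_J^{\mathrm T}\mu\|\ge\beta_1\|\mu\|$ for a constant $\beta_1>0$ independent of $\beta$, and (i) follows for $\beta\le\beta_1$.

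Suppose that (ii) fails for a unit vector $(\mu_0,\mu)$. For small $\beta$, the last inequality gives $\mu_0\ge\beta_2$, where $\beta_2>0$ is independent of $\beta$. So $(z,\mu/\mu_0)$ has residual at most $\beta/\beta_2$ in the linear system

$$
Az'\le b,\qquad A_Jz'=b_J,\qquad \nabla E(z')+A_J^{\mathrm T}\mu'=0,\qquad \mu'\ge0 .
$$

The length of this system is bounded uniformly in $J$. By (F4), for small $\beta$ it has a solution with $|E(z')-E(z)|\le1/4$. This is a KKT point with $-\Omega<E(z')\le-1/2$, contrary to Lemma 3.1(i). ∎

**Theorem 3.1** Given rational constraints of degree at most two, $x^0\in X^+$, $R$, $\sigma$ and $\varepsilon$, consider the problem of finding an $\varepsilon$-feasible point under Assumptions B and MF. This problem is PLS-complete. It remains so in each of the following cases.

(i) There is one equation, which is quadratic, and all inequalities are linear.

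(ii) There is one equation, which is linear; all inequalities but one are linear; and MFCQ holds for $I(x)$ at every $x\in X^+$.

(iii) All inequalities are linear, the number of quadratic equations is unrestricted, and Assumption LI holds.

**Proof** We begin with membership. Let $\nu(w)$ be the vector with entries $G_j(w)$ for $j\in I_2$, $\max\{G_j(w),0\}$ for $j\in I_1$, and $\min\{s,0\}$. For a small $\theta\le\sigma$ put

$$
\Psi(w)=s+\tfrac c2\|\nu(w)\|^2,\qquad c=2(R+3)/\theta^2 .
$$

Take a fine cubic grid through $(x^0,1)$. Its *nodes* are the grid points with $\|w\|_\infty\le R+2$ and $\Psi(w)\le1$. Local search moves from a node to an adjacent grid point with smaller $\Psi$, and sends every other string to $(x^0,1)$.

At a node, $s\le1$ and $\|\nu\|\le\theta$. So the node lies in $H(\theta)$, and $\|w\|_\infty\le R$ by Assumption B. Its better neighbours are therefore nodes. Since $\nabla\Psi$ is Lipschitz on the box, a mesh of polynomial length ensures that $\|\nabla\Psi\|\le\theta$ at every local optimum.

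Suppose that $s\ge0$ at a local optimum. The multipliers $\lambda_j=c\,\nu_j(w)$ are supported on $I(x,\sigma)$ and are nonnegative on $I_1$. They satisfy

$$
\Big\|\sum\lambda_j\nabla g_j(x)\Big\|\le\theta,\qquad \Big|1-\sum_{j\in I_2}\lambda_jg_j(x^0)\Big|\le\theta .
$$

Assumption MF gives $\|\lambda\|\le\theta/\sigma$, which contradicts the second inequality for small $\theta$. Thus $-\theta\le s<0$, and $x$ is $\varepsilon$-feasible for small $\theta$.

We turn to hardness. In each construction below, an $\varepsilon$-feasible point with small $\varepsilon$ gives a $z$ that nearly satisfies $Az\le b$ and has $E(z)\le\tau+1$. By (F4), a nearest point of $Z$ in the maximum norm has $E\le\tau+2$. It is found by linear programming and decoded by Lemma 3.1(ii). So it suffices to verify the assumptions.

*Case (i).* Use variables $(z,\xi)$, the starting point $(z^0,0)$, and the constraints

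$$
Az\le b,\qquad \xi\ge0,\qquad \tau-E(z)-\xi=0 .
$$

For small $\sigma$ we have $\tau-1/8\le E+\xi\le-7/8$ on $H(\sigma)$. As $z$ is bounded, Assumption B holds with a suitable $R$.

A combination of working gradients has the form

$$(-\lambda_0\nabla E+A_J^{\mathrm T}\mu,\ -\lambda_0-\lambda_\xi),\qquad \mu,\lambda_\xi\ge0.$$

Let $e$ be its norm. If $\lambda_0>0$, or if $\xi\ge0$ is not in the working set, then $|\lambda_0|\le e$ and $\lambda_\xi\le e$. Lemma 3.2(i) then bounds $\|\mu\|$ by a constant times $e$. Otherwise $\lambda_0\le0$ and $|\xi|\le\sigma$. Then Lemma 3.2(ii) bounds $\|(\lambda_0,\mu)\|$, and hence $\lambda_\xi$, by a constant times $e$. So MF holds for small $\sigma$.

*Case (ii).* Use variables $(\zeta,t)$, the starting point $(2z^0,2)$, and, with $t_0=2^{-\ell-3}$, the constraints

$$
A\zeta\le tb,\qquad 1+t^2\big(E(\zeta/t)+\tfrac34\big)\le0,\qquad t_0-t=0 .
$$

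The middle constraint is a quadratic polynomial in $(\zeta,t)$. On $X^+$ we have $t\ge t_0$ and $z=\zeta/t\in Z$. Where the middle constraint is active,

$$E(z)=-\tfrac34-t^{-2}\in[\tau-1,-\tfrac34].$$

The $\zeta$-parts of the gradients are the rows of $A$, the vector $t\nabla E(z)$, and zero for the equation. By Lemma 3.2, the $\zeta$-part of a sign-constrained combination bounds the multipliers of the inequalities. Its $t$-part then bounds the multiplier of the equation. This proves MFCQ on all of $X^+$.

On $H(\sigma)$ we have $t_0-3\sigma\le t\le2+3\sigma$. For small $\sigma$, the same argument therefore gives B and MF.

*Case (iii).* Put $r_j(z)=b_j-A_jz$. Use one variable $\xi_j$ for each row of $A$, a small constant $\pi>0$, and the constraints

$$
r_j(z)\ge0,\qquad \xi_j\ge0,\qquad \pi-\xi_jr_j(z)=0,\qquad \tau-E(z)-\sum_j\xi_j=0 .
$$

Choose $z^1$ on the open segment from $z^0$ to $z^\circ$ with $\tau+1\le E(z^1)\le-0.95$. Start from $z^1$ and $\xi_j=\pi/r_j(z^1)$, where $\pi$ is so small that these $\xi_j$ sum to at most $0.05$.

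We choose $\pi$ after $\beta$, and $\sigma$ after $\pi$. On $H(\sigma)$,

$$
\tau-\tfrac18\le E+\sum\xi_j\le-\tfrac78,\qquad \tfrac\pi2\le\xi_jr_j\le2\pi .
$$

All variables are thus bounded independently of $\pi$, which gives Assumption B. Also $\xi_j,r_j\ge\pi/C>\sigma$ for a constant $C$. So the working set consists of the equations only.

Suppose that LI fails. Then, for some unit vector $(\lambda_0,\lambda)$, the vector with components

$$
\lambda_0\nabla E+\sum_j\lambda_j\xi_jA_j^{\mathrm T},\qquad \lambda_0-\lambda_jr_j
$$

has norm below $\sigma$. The second group of components shows that $|\lambda_0|$ is at least a constant times $\pi$. Rescale so that $\lambda_0=1$, and put $\mu_j=\lambda_j\xi_j$. For small $\sigma$,

$$
\tfrac12\le\lambda_jr_j\le2,\qquad \|\nabla E+A^{\mathrm T}\mu\|\le\beta/4,\qquad 0<\mu_j\le4\pi/r_j^2,\qquad \xi_j^2\le4\pi\mu_j .
$$

For small $\pi$, the rows with $r_j>\beta$ contribute at most $\beta/4$ to $\|A^{\mathrm T}\mu\|$. Hence $\|\nabla E+A_J^{\mathrm T}\mu_J\|\le\beta/2$, with $J$ as in Lemma 3.2.

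By Lemma 3.2(i), $\mu$ is bounded independently of $\pi$. So $\sum\xi_j\le1$ for small $\pi$, and $\tau-2\le E(z)\le-3/4$. This contradicts Lemma 3.2(ii). ∎

**Remark 3** The signs of the multipliers cannot be restored in Corollary 2.1. Take $f=E$, the feasible set $Z$, $x^0=z^0$ and a small $\varepsilon$, and require $(\lambda_0,\lambda)\ge0$. Lemma 3.2(ii) then forces $E<\tau-2$, so the output decodes to a solution of LOCALOPT.

## 4 Concluding remarks

For rational constraints of degree at most two, under Assumption B, the complexity of reaching $\varepsilon$-feasibility is as follows.

| Qualification on $H(\sigma)$ | Fixed number $k\ge1$ of nonlinear working constraints | Unrestricted number |
|---|---|---|
| Linear independence | expected time $L^{O(k)}$ | PLS-complete |
| MFCQ | PLS-complete | PLS-complete |

Thus two assumptions that serve the same purpose in convergence proofs lie on opposite sides of a complexity boundary, unless PLS has randomized polynomial algorithms.

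The results have three limitations. Assumption B concerns the homotopy set and is not implied by boundedness of the iterates of a particular method. Theorem 2.2 reaches the feasible set but does not compute a KKT point, which is CLS-hard even under box constraints [11]. The algorithm is a theoretical one and has not been implemented, and we do not know whether its randomness can be removed within the same time bound.

## References

[1] Mayne D Q, Polak E. Feasible directions algorithms for optimization problems with equality and inequality constraints[J]. *Mathematical Programming*, 1976, **11**: 67-80.

[2] Lawrence C T, Tits A L. Nonlinear equality constraints in feasible sequential quadratic programming[J]. *Optimization Methods and Software*, 1996, **6**: 265-282.

[3] Tits A L, Wächter A, Bakhtiari S, et al. A primal-dual interior-point method for nonlinear programming with strong global and local convergence properties[J]. *SIAM Journal on Optimization*, 2003, **14**: 173-199.

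[4] Jian J B, Wei X P, Zeng H J, et al. A norm-relaxed algorithm with identification function for general constrained optimization[J]. *Operations Research Transactions*, 2011.

[5] Di Pillo G, Grippo L. Exact penalty functions in constrained optimization[J]. *SIAM Journal on Control and Optimization*, 1989, **27**: 1333-1360.

[6] Barvinok A I. Feasibility testing for systems of real quadratic equations[J]. *Discrete & Computational Geometry*, 1993, **10**: 1-13.

[7] Grigoriev D, Pasechnik D V. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets[J]. *Computational Complexity*, 2005, **14**: 20-52.

[8] Bienstock D. A note on polynomial solvability of the CDT problem[J]. *SIAM Journal on Optimization*, 2016, **26**: 488-498.

[9] Bienstock D, Michalka A. Polynomial solvability of variants of the trust-region subproblem[C]. *Proceedings of SODA*, 2014: 380-390.

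[10] Johnson D S, Papadimitriou C H, Yannakakis M. How easy is local search?[J]. *Journal of Computer and System Sciences*, 1988, **37**: 79-100.

[11] Fearnley J, Goldberg P W, Hollender A, et al. The complexity of computing KKT solutions of quadratic programs[C]. *Proceedings of STOC*, 2024. arXiv:2311.13738.

[12] Hollender A, Zampetakis M. The computational complexity of finding stationary points in non-convex optimization[C]. *Proceedings of COLT*, 2023. arXiv:2310.09157.

[13] Bach E, Disser Y, Huiberts S, et al. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[14] Canny J. The Complexity of Robot Motion Planning[M]. Cambridge: MIT Press, 1988.

[15] Krentel M W. On finding and verifying locally optimal solutions[J]. *SIAM Journal on Computing*, 1990, **19**: 742-749.

[16] Milnor J. On the Betti numbers of real varieties[J]. *Proceedings of the American Mathematical Society*, 1964, **15**: 275-280.

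[17] Basu S, Pollack R, Roy M F. Algorithms in Real Algebraic Geometry[M]. 2nd ed. Berlin: Springer, 2006.

[18] Hoffman A J. On approximate solutions of systems of linear inequalities[J]. *Journal of Research of the National Bureau of Standards*, 1952, **49**: 263-265.

[19] Schrijver A. Theory of Linear and Integer Programming[M]. Chichester: Wiley, 1986.
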